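\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\pack}{\mathrm{pack}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}

\title{Martingale Codes and Sparse Approximation of Sums of $\Lip(\gamma)$ Functions on Normed Spaces, $1<\gamma\le2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1<\gamma\le2$. We study the number of terms needed to approximate, uniformly on a data set $\Sigma$ in a normed space $V$, a linear combination of real-valued $\Lip(\gamma)$ functions defined on all of $V$. The HOLGRIM algorithm of Lyons and McLeod bounds this number by means of a packing number of $\Sigma$. We show that the governing quantity is the size of the largest \emph{martingale code} in $\Sigma$: a subset whose points can be recovered after the addition of any martingale of small $\gamma$-variation. For every $V$ and every $\Sigma$, the worst-case number of terms is equivalent to the logarithm of this size, up to polynomial losses in the accuracy and constants depending only on $\gamma$. The main step is to prove that martingale codes are, up to constants, exactly the sets on which $\Lip(\gamma)$ functions interpolate all bounded data. In finite dimensions we also prove a dual covering theorem. Finally, up to logarithmic factors and in stated ranges of the accuracy, we compute the number of terms for the unit ball of every symmetric norm and, when $\gamma>3/2$, for every bounded data set under a polyhedral norm.
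\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A model given by a long linear combination of simple functions is expensive to evaluate. One would like to replace it by a short combination of the same functions that remains accurate at every data point. The \emph{Greedy Recombination Interpolation Method} of Lyons and McLeod \cite{LM22} is one way to do this. Its refinement HOLGRIM \cite{LM24b} treats $\Lip(\gamma)$ functions, in the sense of Stein \cite{Ste70}, on a finite-dimensional Banach space. Its analysis raises a basic question: which geometric property of the data decides how short the combination can be?

We recall the problem in the case studied here. Let $V$ be a real normed space, $\Sigma\subset V$ and $1<\gamma\le2$. Let $\vph=\sum_ia_if_i$, where the \emph{features} $f_i$ belong to $\Lip(\gamma,V,\R)$ and $\sum_i|a_i|\,\|f_i\|_{\Lip}\le1$. Write $n_\gamma(\Sigma,\ep)$ for the least number of features that always suffices to approximate $\vph$ within $\ep$ throughout $\Sigma$ (cf.\ Section \ref{sec:problem}). For finite $\Sigma$ and $\dim V=d$, Theorem 10.1 of \cite{LM24b} gives
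\[
n_\gamma(\Sigma,\ep)\le1+(d+1)\,N_{\pack}\big(\Sigma,(\ep/2)^{1/\gamma}\big).
\]
Here $N_{\pack}(\Sigma,r)$ is the largest number of points of $\Sigma$ at mutual distances greater than $r$.

Maurey's sampling method \cite{Pis81}, combined with chaining \cite{JM75}, replaces packing numbers by their logarithms at the price of a factor $\ep^{-2}$. On a $d$-dimensional unit ball it gives $O(d\ep^{-2})$ terms. Discrepancy theory can sharpen sampling bounds \cite{RR22}. Feldman \cite{Fel16} proved that, for Lipschitz functions, the sample size must grow linearly in $d$ on every $\ell_p^d$ ball. On the Euclidean ball he proved the same for smooth functions.

All of these bounds measure the data through its distances. That is natural when $\gamma\le1$, because arbitrary values on a separated set then extend to $V$. When $\gamma>1$ a normed space need not have smooth bump functions \cite{DGZ93}, and distances cease to be enough. Remark \ref{rmk:metric} exhibits two data sets, bi-Lipschitz equivalent with distortion $4$, of which one needs $O(\log d)$ terms and the other needs order $d$. Scale-sensitive dimensions \cite{ABCH97} characterise the success of sampling for any class of functions, but they are defined through the functions and do not identify the relevant property of the data.

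\medskip\noindent\textbf{MAIN GOALS}
\begin{enumerate}
\item[(1)] Find a quantity, defined from the data and the norm alone, that bounds $n_\gamma(\Sigma,\ep)$ from above and below in every normed space.
\item[(2)] Find the order of $n_\gamma(\Sigma,\ep)$ for broad classes of high-dimensional norms.
\end{enumerate}

The quantity comes from a decoding problem. An adversary adds to a point $a$ of a finite set $S$ a martingale whose increments $d_j$ satisfy $\sum_j\E\|d_j\|^\gamma\le r^\gamma$. We call $S$ an \emph{$r$-code} if a single decoding rule recovers $a$ with probability at least $3/4$, whatever the point and the martingale. Let $N_\gamma(\Sigma,r)$ be the supremum of the sizes of $r$-codes in $\Sigma$. Our main result is the \emph{Sparsity Coding Theorem} \ref{thm:coding}. For every $V$, every $\Sigma$ and every $\ep\le c$, it states that
\begin{equation}\label{eq:main}
\log_2N_\gamma\big(\Sigma,C\ep^{1/\gamma}\big)-4\ \le\ n_\gamma(\Sigma,\ep)\ \le\ \Big\lceil32\,\ep^{-2}\log\big(2N_\gamma(\Sigma,\ep/230)\big)\Big\rceil ,
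\end{equation}
where $c,C>0$ depend only on $\gamma$. The two radii in \eqref{eq:main} differ, and the order of neither can be improved (cf.\ Remark \ref{rmk:radii}).

The lower bound requires smooth functions to be built from a decoding rule, in a space that may have no smooth bumps. The \emph{Code Interpolation Theorem} \ref{thm:interp} does this. The \emph{Martingale Sandwich Theorem} \ref{thm:sandwich} then gives, in finite dimensions, the covering notion dual to codes. It is a counterpart of the Lipschitz Sandwich Theorems \cite{LM24a} on which HOLGRIM rests.

Towards the second goal, put $\gamma'=\gamma/(\gamma-1)$. We prove three results, each in a range of $\ep$ stated in Section \ref{sec:explicit}.
\begin{itemize}
\item Suppose that the unit ball has $m$ vertices and $\gamma>3/2$. Then for every bounded $\Sigma$ the number of terms is $\ep^{-2}\inf_{r\ge1}\{r^{\gamma'}+\log N_{\pack}(\Sigma,r)\}$, within a factor $C\log m$.
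\item For the unit ball of any symmetric norm on $\R^d$ we give a formula valid within powers of $\log d$. For $\ell_p^d$ with $p<\gamma$ the dimension is replaced by $d^{\gamma'/p'}$. The dependence on $\ep$ changes at $\gamma=3/2$.
\item For $\gamma=2$ there is a $d$-dimensional space whose Euclidean quotients have dimension $O(\log d)$, although its unit ball needs $\sqrt d\,\ep^{-2}$ terms up to logarithms.
\end{itemize}

We use several existing ideas. Extremal problems over martingales produce smooth norms in Pisier's renorming theorem \cite{Pis75}. The double envelope in Section \ref{sec:interp} is a martingale form of the regularisation of Lasry and Lions \cite{LL86} and of Ilmanen's insertion lemma \cite{Ilm93}, which Kry\v{s}tof \cite{Kry18} extended to all normed spaces. In Euclidean space, Bo\l{}botowski and Bouchitt\'e \cite{BB24} proved a duality between $C^{1,1}$ functions and martingale transport. Decoding against an adversary is the subject of arbitrarily varying channels \cite{BBT60}. Lemma \ref{lem:chain} is a PAC-Bayesian chaining bound in the spirit of \cite{AB07}, and second-order expansions are combined with PAC-Bayesian bounds in \cite{Nak24}. Lemma \ref{lem:flat} develops the ridge functions of \cite{Fel16}.

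The remaining sections are arranged as follows. Section \ref{sec:defs} defines the functions and the codes, and Section \ref{sec:problem} formulates the approximation problem. Section \ref{sec:sep} obtains codes from functions, and Section \ref{sec:interp} obtains functions from codes. Sections \ref{sec:coding} and \ref{sec:sandwich} contain the coding and sandwich theorems. Section \ref{sec:tools} prepares the explicit results, which are proved in Section \ref{sec:explicit}.

\section{Lipschitz Functions and Martingale Codes}\label{sec:defs}

Throughout, $V$ is a real normed space with closed unit ball $B_V$, the set $\Sigma\subset V$ is non-empty, and $1<\gamma\le2$. The letters $c,C$ denote positive constants depending only on $\gamma$. They may change between occurrences unless they carry a subscript. The $\ell_p$ norm is written $|\cdot|_p$, and $p'$ is the conjugate exponent.

\begin{definition}[$\Lip(\gamma)$ Functions]
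For a differentiable $f:V\to\R$, let $\|f\|_{\Lip}$ be the least $K$ such that, for all $y,h\in V$, we have $|f(y)|\le K$, $\|Df(y)\|\le K$,
\[
|f(y+h)-f(y)-Df(y)h|\le K\|h\|^\gamma\qquad\text{and}\qquad\|Df(y+h)-Df(y)\|\le K\|h\|^{\gamma-1}.
\]
Let $\cB=\{f:\|f\|_{\Lip}\le1\}$ and, for $\rho>0$, let $\cB_\rho=\{f:f(\rho\,\cdot)\in\cB\}$.
\end{definition}

This is the $\Lip(\gamma,V,\R)$ norm of \cite{LM24b}. The fourth bound implies the third, by integration along a segment. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\begin{lemma}[Cutoff Functions]\label{lem:calc}\leavevmode
\begin{enumerate}
\item[(i)] The sets $\cB_\rho$ decrease as $\rho$ increases, and $\rho^\gamma\cB_\rho\subset\cB$ for $\rho\le1$. A product of two elements of $\cB_\rho$ lies in $6\cB_\rho$.
\item[(ii)] Suppose that $DF$ is $(\gamma-1)$-H\"older with constant $K$, and that $\|DF\|\le K$ on $\{F\le2\}$. Then $\|\chi(F)\|_{\Lip}$ is bounded in terms of $K$ alone.
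\item[(iii)] If $A:V\to\ell_\gamma^d$ is linear with $\|A\|\le1/\rho$, then $\chi(|A\,\cdot|_\gamma^\gamma)\in C\cB_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:calc}]
A $1$-Lipschitz function bounded by $1$ is $(\gamma-1)$-H\"older with constant $2$. With the chain and product rules this gives (i).

For (ii), the derivative $\chi'(F)DF$ is bounded, and $\chi'(F)$ is bounded and Lipschitz. In comparing the derivative at $x$ and $y$ we may assume that $F(x)\le2$, since it vanishes on $\{F>2\}$. The difference is
\[
\chi'(F(y))\big(DF(y)-DF(x)\big)+\big(\chi'(F(y))-\chi'(F(x))\big)DF(x),
\]
and both terms satisfy the required H\"older bound.

For (iii), the function $F(v)=|v|_\gamma^\gamma$ satisfies $|DF(v)|_{\gamma'}=\gamma|v|_\gamma^{\gamma-1}$. Estimating each coordinate gives $|DF(v)-DF(w)|_{\gamma'}\le2\gamma|v-w|_\gamma^{\gamma-1}$. Now apply (ii) to $F\circ(\rho A)$.
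\end{proof}

\begin{definition}[Martingale Codes]\label{def:code}
A \emph{noise} is a $V$-valued martingale $(M_j)_{j=0}^J$ on a finite probability space with $M_0=0$. We write $M$ both for the noise and for its final value, and set
\[
[M]:=\Big(\sum_{j=1}^J\E\|M_j-M_{j-1}\|^\gamma\Big)^{1/\gamma}.
\]
A finite set $S\subset V$ is an \emph{$r$-code} if there are pairwise disjoint sets $U_a\subset V$, for $a\in S$, such that
\[
\Prob(a+M\in U_a)\ge3/4\qquad\text{for every }a\in S\text{ and every noise with }[M]\le r.
\]
We write $N_\gamma(\Sigma,r)$ for the supremum of $\#S$ over all $r$-codes $S\subset\Sigma$.
\end{definition}

An $r$-code is a code for every smaller radius, and $S$ is an $r$-code exactly when $r^{-1}S$ is a $1$-code. Expanding $f$ to first order along each increment gives
\begin{equation}\label{eq:bias}
|\E f(y+M)-f(y)|\le[M]^\gamma\qquad\text{for all }f\in\cB,\ y\in V\text{ and noises }M.
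\end{equation}

\begin{remark}\label{rmk:pack}
The zero noise shows that $b\in U_b$. The one-step noise $\pm(b-a)$ moves $a$ to $b$ with probability $1/2$. Hence $N_\gamma(\Sigma,r)\le N_{\pack}(\Sigma,r)$.

Suppose that $\E\|M\|\le K[M]$ for all noises, as happens in spaces with modulus of smoothness of power type $\gamma$ \cite{Pis75}. Then Markov's inequality gives $N_{\pack}(\Sigma,8Kr)\le N_\gamma(\Sigma,r)$. In such spaces, codes and packings are the same up to the radius.
\end{remark}

\section{Formulation of the Sparse Approximation Problem}\label{sec:problem}

Consider finitely many features $f_i$, positive numbers $A_i\ge\|f_i\|_{\Lip}$, and a target $\vph=\sum_ia_if_i$ with $\sum_i|a_i|A_i=1$. For $0<\ep<1$, let $n_\gamma(\Sigma,\ep)$ be the least $n\le\infty$ such that every such target admits $u=\sum_ib_if_i$ with the following properties.

\medskip\noindent\textbf{Approximation Conditions}
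\begin{enumerate}
\item[(1)] At most $n$ of the coefficients $b_i$ are non-zero.
\item[(2)] $\sum_i|b_i|A_i\le1$.
\item[(3)] $\sup_{x\in\Sigma}|\vph(x)-u(x)|\le\ep$.
\end{enumerate}

These are the conditions of Section 3 of \cite{LM24b} at order level zero, with scaling factors that bound the norms of the features on all of $V$.

Our upper bounds are attained by sampling. Put $h_i=\operatorname{sgn}(a_i)f_i/A_i\in\cB$, draw $i_1,\dots,i_n$ independently with probabilities $|a_i|A_i$, and set
\begin{equation}\label{eq:sample}
u_n:=\frac1n\sum_{l=1}^nh_{i_l}.
\end{equation}
Then $\E u_n=\vph$, and $u_n$ always satisfies (1) and (2).

\begin{remark}
Our upper bounds for $\gamma=2$ also apply to $\Lip(\gamma,V,\R)$ features with $\gamma>2$, since these are $\Lip(2)$. Derivatives can be approximated by enlarging the data: if $|\vph-u|\le\rho^\gamma$ on $\Sigma+\rho B_V$, then the remainder bound gives $\|D\vph-Du\|\le4\rho^{\gamma-1}$ on $\Sigma$. We claim no characterisation for either of these two problems.
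\end{remark}

\section{Code Separation Lemmata}\label{sec:sep}

In this section we show that points which smooth functions can tell apart form a code.

\begin{lemma}[\textbf{Code Separation}]\label{lem:sep}
Let $2\le p<\infty$, and let $G:V\to\ell_p^m$ satisfy
\[
|DG(y)h|_p\le\|h\|\qquad\text{and}\qquad|G(y+h)-G(y)-DG(y)h|_p\le\|h\|^\gamma
\]
for all $y,h\in V$. Let $S$ be finite, with $|G(a)-G(b)|_p>\delta>0$ for all distinct $a,b\in S$. Then $S$ is an $r$-code for $r=\min\{1,\delta/(40p^{1/\gamma'})\}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Let $0<[M]\le1$, and put $\xi_j=DG(a+M_{j-1})(M_j-M_{j-1})$. These are martingale differences with $\sum_j\E|\xi_j|_p^\gamma\le[M]^\gamma$. Moreover
\[
\E\Big|G(a+M)-G(a)-\sum_j\xi_j\Big|_p\le[M]^\gamma\le[M].
\]
Set $s=[M]p^{-1/\gamma}$. Write $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'$ and $\xi_j''$ are obtained from $\xi_j1_{\{|\xi_j|_p\le s\}}$ and $\xi_j1_{\{|\xi_j|_p>s\}}$ by subtracting their conditional means.

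Martingale differences in $\ell_p$ satisfy $\E|\sum_j\xi_j'|_p^2\le(p-1)\sum_j\E|\xi_j'|_p^2$ \cite{Pin94}. Therefore
\[
\E\Big|\sum_j\xi_j'\Big|_p\le2\big(p\,s^{2-\gamma}[M]^\gamma\big)^{1/2}=2p^{1/\gamma'}[M],
\qquad
\sum_j\E|\xi_j''|_p\le2s^{1-\gamma}[M]^\gamma=2p^{1/\gamma'}[M].
\]
Thus $\E|G(a+M)-G(a)|_p\le5p^{1/\gamma'}[M]$. The sets $U_a=\{y:|G(y)-G(a)|_p\le\delta/2\}$ are disjoint. When $[M]\le r$, Markov's inequality gives $\Prob(a+M\notin U_a)\le1/4$.
\end{proof}

In the next lemma the loss depends on the overlap of the functions, and not on how many there are.

\begin{lemma}[\textbf{Bounded Overlap}]\label{lem:overlap}
Let $S$ be finite and $K\ge1$. Let $g_a\in K\cB_\rho$, for $a\in S$, be non-negative with $g_a(a)=1$ and $g_a=0$ on $S\setminus\{a\}$. Suppose that at most $J$ of these functions are non-zero at any point of $V$. Then $S$ is a code of radius $c\rho/(K\sqrt{\log(eJ)})$.
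\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
By scaling, take $\rho=1$. Put $p=2\log(eJ)$ and $G=(2K)^{-1}(g_a)_{a\in S}$. Since $g_a\ge0$, its derivative vanishes wherever $g_a$ does. So $DG(y)h$ and $G(y+h)-G(y)-DG(y)h$ have at most $2J$ non-zero coordinates. As $(2J)^{1/p}\le2$, Lemma \ref{lem:sep} applies with $\delta=1/(2K)$. Finally $p^{1/\gamma'}\le\sqrt p$.
\end{proof}

\section{The Code Interpolation Theorem}\label{sec:interp}

The sets $U_a$ in Definition \ref{def:code} need have no regularity at all. The following theorem nevertheless turns them into smooth functions.

\begin{theorem}[\textbf{Code Interpolation}]\label{thm:interp}
There is a constant $C_0=C_0(\gamma)\ge1$ such that the following hold for every normed space $V$, every finite $S\subset V$ and every $r>0$.
\begin{enumerate}
\item[(i)] If $S$ is an $r$-code, then every function $S\to[-1,1]$ extends to an element of $C_0\cB_r$.
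\item[(ii)] If every function $S\to\{-1,1\}$ extends to an element of $K\cB_r$, then $S$ is an $r/(60K)$-code.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
By scaling, take $r=1$. For (ii), let $f_z$ extend $z\in\{-1,1\}^S$ and put $G=K^{-1}2^{-\#S/2}(f_z)_z$. Then $|G(a)-G(b)|_2=\sqrt2/K$ for $a\ne b$. Apply Lemma \ref{lem:sep} with $p=2$ and $\delta=1/K$.

For (i), convexity of $\cB$ reduces us to the function equal to $1$ on a subset $A\subset S$ and to $-1$ on $S\setminus A$. Put $U=\bigcup_{a\in A}U_a$ and define
\[
g(y):=\sup_M\big\{\Prob(y+M\in U)-[M]^\gamma\big\},\qquad f(y):=\inf_M\big\{\E g(y+M)+[M]^\gamma\big\},
\]
where $M$ ranges over all noises.

\emph{Step 1: values on $S$.} We have $1_U\le g\le1$ and $0\le f\le g$. Let $b\in S\setminus A$. If $[M]\le1$ then $\Prob(b+M\in U)\le1/4$. If $[M]>1$ then the expression in the supremum is negative. Hence $f(b)\le g(b)\le1/4$. For $a\in A$ the same two cases, together with $g\ge1_U$, give $f(a)\ge3/4$.

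\emph{Step 2: second differences.} Let $Z$ equal $\pm h$ with equal probabilities. Taking $Z$ as a first step, and then running a noise chosen according to its outcome, produces a noise. Its value of $[\,\cdot\,]^\gamma$ is $\|h\|^\gamma$ plus the average of the values for the two continuations. Choosing nearly optimal continuations gives
\begin{equation}\label{eq:bellman}
\E g(y+Z)\le g(y)+\|h\|^\gamma\qquad\text{and}\qquad f(y)\le\E f(y+Z)+\|h\|^\gamma .
\end{equation}
The first inequality passes from $g$ to $f$. Indeed, for any noise $M$, taken independent of $Z$,
\[
\E f(y+Z)\le\E g(y+Z+M)+[M]^\gamma\le\E g(y+M)+[M]^\gamma+\|h\|^\gamma .
\]
Taking the infimum over $M$ and combining with \eqref{eq:bellman}, we obtain
\begin{equation}\label{eq:second}
|f(y+h)+f(y-h)-2f(y)|\le2\|h\|^\gamma\qquad\text{for all }y,h\in V.
\end{equation}

\emph{Step 3: differentiability.} Put $q_j=2^j\big(f(y+2^{-j}h)-f(y)\big)$. By \eqref{eq:second}, $|q_j-q_{j+1}|\le2^{-(j+1)(\gamma-1)}\|h\|^\gamma$. Hence $q_j$ has a limit $L_y(h)$, and
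\begin{equation}\label{eq:taylor}
|f(y+h)-f(y)-L_y(h)|\le K_0\|h\|^\gamma,\qquad K_0:=(2^{\gamma-1}-1)^{-1}.
\end{equation}
Apply \eqref{eq:second} with centre $y+s(h+h')$ and increment $s(h-h')$. Dividing by $2s$ and letting $s=2^{-j}\to0$ shows that $L_y$ is additive. It is bounded by $1+K_0$ on $B_V$, so it is a bounded linear functional and $L_y=Df(y)$.

If $\|h\|=\|x-y\|$, use \eqref{eq:taylor} for the pairs of points $(y,y+h)$, $(x,y+h)$ and $(x,y)$. This gives $|(L_x-L_y)h|\le6K_0\|h\|^\gamma$. Thus $Df$ is $(\gamma-1)$-H\"older with constant $6K_0$.

By Lemma \ref{lem:calc}(ii), the function $1-2\chi(2f+1/2)$ lies in $C_0\cB$. By Step 1 it takes the required values.
\end{proof}

\section{The Sparsity Coding Theorem}\label{sec:coding}

We first show that a large code forces a long approximation. Lower bounds of this type are classically obtained from random sign matrices (cf.\ \cite{RR22}). We use an explicit matrix.

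\begin{lemma}[\textbf{Sparsity Lower Bound}]\label{lem:lower}
Suppose that $\Sigma$ contains an $r$-code with $m$ points, where $r\le1$, and let $0<t\le r^\gamma/C_0$.
\begin{enumerate}
\item[(i)] If $\ep\le t/5$, then $n_\gamma(\Sigma,\ep)\ge\log_2m-4$.
\item[(ii)] If $m^{-1/16}\le\ep/t\le1/5$, then $n_\gamma(\Sigma,\ep)\ge\frac1{96}(t/\ep)^2\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $s\ge2$ be a power of $2$, and let $K\ge1$ be an integer with $s^42^K\le m$. We claim that
\begin{equation}\label{eq:claim}
\ep<t/\sqrt{12s}\quad\Longrightarrow\quad n_\gamma(\Sigma,\ep)>Ks/2 .
\end{equation}
Let $\mathbb F$ be the field with $s$ elements. For a polynomial $P$ of degree at most $3$ over $\mathbb F$, put $w_P(j)=(-1)^{\operatorname{Tr}P(j)}$ for $j\in\mathbb F$. When $P$ is uniformly random, these are four-wise independent uniform signs. So $X=\langle w_P,z\rangle$ has $\E X^2=|z|_2^2$ and $\E X^4\le3|z|_2^4$. H\"older's inequality then gives $\E|X|\ge|z|_2/\sqrt3$.

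Label distinct code points $x_{\eta,P}$, with $\eta\in\{-1,1\}^K$. Theorem \ref{thm:interp} and Lemma \ref{lem:calc}(i) provide $f_{l,j}\in\cB$, for $1\le l\le K$ and $j\in\mathbb F$, such that
\[
f_{l,j}(x_{\eta,P})=t\,\eta_l\,w_P(j).
\]
Let $\vph$ be their average, with all scaling factors equal to $1$.

Suppose that $u$ uses at most $Ks/2$ features, and write $\vph-u=\sum_{l,j}z_l(j)f_{l,j}$. If $k_l$ features with first index $l$ are unused, then $|z_l|_2\ge\sqrt{k_l}/(Ks)\ge k_l/(Ks^{3/2})$. Since $\sum_lk_l\ge Ks/2$, we find
\[
\sup_\Sigma|\vph-u|\ge t\max_P\sum_l|\langle w_P,z_l\rangle|\ge\frac t{\sqrt3}\sum_l|z_l|_2\ge\frac t{\sqrt{12s}} .
\]
This proves \eqref{eq:claim}.

For (i), take $s=2$ and $K=\lfloor\log_2m\rfloor-4$. If $K<1$, use instead that the constant function $1$ needs one term.

For (ii), choose $s$ with $t^2/(24\ep^2)\le s<t^2/(12\ep^2)$. Then $s\ge2$ and $s^4\le\sqrt m$. Take $K=\lfloor\frac12\log_2m\rfloor$, which is at least $\frac12\log m$ because $m\ge5^{16}$.
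\end{proof}

\begin{theorem}[\textbf{Sparsity Coding}]\label{thm:coding}
Let $1<\gamma\le2$, and let $\Sigma$ be a non-empty subset of a real normed space $V$. For $0<\ep<1$,
\[
n_\gamma(\Sigma,\ep)\le\Big\lceil32\,\ep^{-2}\log\big(2N_\gamma(\Sigma,\ep/230)\big)\Big\rceil .
\]
For $0<\ep\le1/(5C_0)$,
\[
n_\gamma(\Sigma,\ep)\ge\log_2N_\gamma\big(\Sigma,(5C_0\ep)^{1/\gamma}\big)-4 .
\]
\end{theorem}

\begin{remark}
Consider any family of data sets $\Sigma_\alpha$ in normed spaces $V_\alpha$, and any numbers $D_\alpha\ge1$. The theorem shows that the following are equivalent.
\begin{itemize}
\item For each $\ep$, the ratio $n_\gamma(\Sigma_\alpha,\ep)/D_\alpha$ is bounded in $\alpha$.
\item For each $r$, the ratio $\log N_\gamma(\Sigma_\alpha,r)/D_\alpha$ is bounded in $\alpha$.
\end{itemize}
In particular, $n_\gamma(\Sigma,\ep)$ is finite for all $\ep$ exactly when $N_\gamma(\Sigma,r)$ is finite for all $r$. The lower bound holds for every method of choosing $u$, and it does not use Approximation Condition (2).
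\end{remark}

\begin{remark}\label{rmk:radii}
The radius in the lower bound cannot be replaced by $o(\ep^{1/\gamma})$. Let $\Sigma$ be the ball of radius $\theta=(\ep/4)^{1/\gamma}$ in $\ell_2^d$. Lemma \ref{lem:sep} gives $N_\gamma(\Sigma,c\theta)\ge2^d$. However, $v=u_n-\vph$ satisfies $\sup_\Sigma|v|\le|v(0)|+\|Dv(0)\|+\ep/2$, and the first two terms have expectation at most $n^{-1/2}$ each. Hence $n_\gamma(\Sigma,\ep)\le\lceil16\ep^{-2}\rceil$ for all $d$.

The radius in the upper bound cannot be replaced by $12\ep$. Let $\Sigma$ be the ball of radius $\theta=6\ep\le1$ in $\ell_\infty^d$. Then $N_\gamma(\Sigma,12\ep)=1$ by Remark \ref{rmk:pack}. Let $\vph$ be the average of the features $\frac12\sin x_i$, and suppose that $u$ omits at least half of them. Put $x_i=\theta$ for the omitted indices and $x_i=0$ otherwise. The error at $x$ is at least $\frac14\sin\theta>\ep$, so $n_\gamma(\Sigma,\ep)>d/2$.
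\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:coding}]
The lower bound is Lemma \ref{lem:lower}(i) with $t=5\ep$.

For the upper bound, assume that $N=N_\gamma(\Sigma,\ep/230)$ is finite. Fix a sample in \eqref{eq:sample} and put $G=n^{-1/2}(h_{i_1},\dots,h_{i_n})$. Apply Lemma \ref{lem:sep} with $p=2$ and $\delta=\ep/4$. It shows that any finite subset of $\Sigma$ whose images are more than $\ep/4$ apart is an $(\ep/230)$-code. So $G(\Sigma)$ has an $(\ep/4)$-net of at most $N$ points.

Let $\eta_l$ be independent uniform signs. Symmetrisation, followed by the Cauchy--Schwarz inequality and the subgaussian maximal inequality on the net, gives
\[
\E\sup_\Sigma|u_n-\vph|\le2\,\E\sup_{x\in\Sigma}\Big|\frac1n\sum_l\eta_lh_{i_l}(x)\Big|\le\frac\ep2+2\sqrt{\frac{2\log(2N)}n}.
\]
This is at most $\ep$ when $n\ge32\ep^{-2}\log(2N)$.
\end{proof}

\section{The Martingale Sandwich Theorem}\label{sec:sandwich}

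The sandwich theorems of \cite{LM24a} bound a function on $\Sigma$ by its behaviour on a net of $\Sigma$. Here we replace the net by a probability measure, which may charge points far from $\Sigma$. Codes determine how efficient such a measure can be.

\begin{theorem}[\textbf{Martingale Sandwich}]\label{thm:sandwich}
Let $1<\gamma\le2$, $\dim V=d$, $R\ge1$, $\Sigma\subset RB_V$ and $0<\ep<1$. Put
\[
N:=N_\gamma\Big(\Sigma,\ c\,\ep\big/\sqrt{\log(2dR/\ep)}\Big).
\]
\begin{enumerate}
\item[(i)] There is a finitely supported probability measure $\pi$ on $V$ such that
\[
\pi\Big\{f\ge\sup_\Sigma f-\ep\Big\}\ge\frac1{32N}\qquad\text{for every }f\in\cB.
\]
\item[(ii)] If $\ep\le c$, then for every Borel probability measure $\pi$ on $V$ there is $f\in\cB$ such that
\[
\pi\Big\{f\ge\sup_\Sigma f-\ep\Big\}\le\frac1{N_\gamma(\Sigma,C\ep^{1/\gamma})}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
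Apply (i) to $\pm f/\|f\|_{\Lip}$ and put $p=\log(32N)$. This gives
\[
\sup_\Sigma|f|\le\ep\|f\|_{\Lip}+e\,\|f\|_{L^p(\pi)} .
\]
The measure $\pi$ does not depend on the features. Thus uniform approximation on $\Sigma$ reduces to approximation in one fixed space $L^p(\pi)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sandwich}]
(i) An Auerbach basis gives a linear map $A:V\to\ell_\gamma^d$ with $|Av|_\gamma\le\|v\|\le d|Av|_\gamma$. The cutoff $\beta(y)=\chi(|Ay/R|_\gamma^\gamma)$ lies in $C\cB$. It equals $1$ on $\Sigma$ and vanishes outside $2dRB_V$. Let $P$ be an $(\ep/4)$-net of this ball with $\#P\le(1+16dR/\ep)^d$, and let $q(y)$ be a point of $P$ nearest to $y$.

For $f\in\cB$ put $s_f=\sup_\Sigma f$, and choose $x_f\in\Sigma$ with $f(x_f)\ge s_f-\ep/4$. Define
\[
H_f:=\{q\in P:f(q)\ge s_f-\ep\},\qquad g_f:=\beta\cdot\chi\big(4(s_f-f)/\ep\big).
\]
Lemma \ref{lem:calc} gives $g_f\in C\cB_\ep$. Also $g_f(x_f)=1$, and
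\begin{equation}\label{eq:support}
g_f(y)\ne0\quad\Longrightarrow\quad q(y)\in H_f .
\end{equation}

Put $\delta=1/(32N)$, and suppose that no probability measure on $P$ gives mass at least $\delta$ to every $H_f$. There are finitely many sets $H_f$. So the minimax theorem gives a finitely supported law $\nu$ on $\cB$ with $\nu\{f:q\in H_f\}<\delta$ for each $q\in P$.

Draw $f_1,\dots,f_m$ independently from $\nu$, where $m=4N$. Call an ordered pair $i\ne j$ \emph{bad} if $g_{f_j}(x_{f_i})\ne0$. By \eqref{eq:support}, the expected number of bad pairs is at most $m^2\delta=m/8$. Hence there are fewer than $m/2$ of them with probability at least $3/4$.

Let $X_q=\#\{i:q\in H_{f_i}\}$ and $J=\lceil\log_2(8\#P)\rceil$. We have $\E2^{X_q}\le(1+\delta)^m\le2$. Hence $\max_qX_q<J$ with probability at least $3/4$.

Fix an outcome in which both events occur, and discard one index from each bad pair. More than $2N$ indices remain, and their points $x_{f_i}$ are distinct. By \eqref{eq:support}, fewer than $J$ of their functions $g_{f_i}$ are non-zero at any point. Lemma \ref{lem:overlap} shows that these points form a code of radius $c\ep/\sqrt{\log(eJ)}$. Since $\log(eJ)\le C\log(2dR/\ep)$, this contradicts the definition of $N$ when the constant in that definition is small enough.

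(ii) Let $S\subset\Sigma$ be an $r$-code with $r\le1$. Let $f_z\in C_0\cB_r$ extend $z\in\{-1,1\}^S$. For $a\in S$ put $F_a=-\E_z(f_z-z_a)^2$, with $z$ uniform. Then $F_a\in C_1\cB_r$ for a constant $C_1$, and $F_a\le0=F_a(a)$. For $a\ne b$,
\[
F_a+F_b\le-\tfrac12\E_z(z_a-z_b)^2=-1 .
\]
So the sets $\{F_a\ge-1/3\}$ are disjoint, and one of them has $\pi$-measure at most $1/\#S$. Take $r=(3C_1\ep)^{1/\gamma}$, a code $S$ of maximal size, and $f=r^\gamma F_a/C_1$.
\end{proof}

\section{Chaining and Flat Code Lemmata}\label{sec:tools}

To find the dependence on $\ep$ in particular spaces, we need an upper bound that uses noise at every scale. We also need a supply of large codes. Below, $\KL$ denotes relative entropy and $\mu(X)=\int X\,d\mu$.

\begin{lemma}[\textbf{Noise Chaining}]\label{lem:chain}
For each $j\ge0$, let $\cY_j$ be a countable set carrying probability measures $\pi_j$ and $\mu_{j,x}$, for $x\in\Sigma$. Let $\Delta_j$ map $\Lip(\gamma)$ functions linearly to functions on $\cY_j$, and let $\omega_j$ be a bounded function on $\cY_j$. Suppose that, for all $f\in\cB$ and $x\in\Sigma$,
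\[
f(x)=\sum_{j\ge0}\mu_{j,x}(\Delta_jf),\qquad|\Delta_jf|\le\omega_j,\qquad\mu_{j,x}(\omega_j^2)\le s_j^2,\qquad\KL(\mu_{j,x}\|\pi_j)\le I_j .
\]
Then the approximation \eqref{eq:sample} satisfies
\[
\E\sup_\Sigma|u_n-\vph|\le\sum_{j\ge0}s_j\min\Big\{2,\sqrt{2(I_j+1)/n}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Put $v_j=|\Delta_j(u_n-\vph)|$. It suffices to bound $\E\sup_x\mu_{j,x}(v_j)$ by the $j$th term of the sum. The bound $2s_j$ follows from $v_j\le2\omega_j$.

For $\lambda>0$ put $X=\lambda v_j-\lambda^2\omega_j^2/(2n)$. Hoeffding's lemma gives $\E e^{X(y)}\le2$ for each $y\in\cY_j$. The entropy inequality gives $\mu_{j,x}(X)\le I_j+\log\pi_j(e^X)$ for every $x$. By Jensen's inequality,
\[
\E\sup_x\mu_{j,x}(v_j)\le\frac{I_j+\log2}\lambda+\frac{\lambda s_j^2}{2n}.
\]
Optimising over $\lambda$ completes the proof.
\end{proof}

\begin{lemma}[\textbf{Flat Codes}]\label{lem:flat}
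Let $J$ be an integer with $32^{\gamma'}\le J\le d$. There is a set $\cC\subset\{-1,1\}^d$ of size $\lfloor e^{d/(32J)}\rfloor$ with the following properties.
\begin{enumerate}
\item[(i)] If $\mathcal J\subset\cC$ and $\#\mathcal J\le J$, then $\sum_{\sigma\in\mathcal J}\langle\sigma,v\rangle^2\le64d|v|_2^2$ for all $v\in\R^d$.
\item[(ii)] Suppose that a norm on $\R^d$ satisfies $|v|_\gamma\le b\|v\|$ and $|\langle\sigma,v\rangle|\le L\|v\|$ for all $v\in\R^d$ and $\sigma\in\cC$. Then, for this norm, $\{L\sigma/d:\sigma\in\cC\}$ is a code of radius
\[
\frac c{\sqrt{\log(ed)}}\,\min\Big\{1,\ \frac Lb\Big(\frac Jd\Big)^{1/\gamma'}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Draw $m=\lfloor e^{d/(32J)}\rfloor$ independent uniform sign vectors. The probability that two of them have inner product greater than $d/2$ is at most $\frac12m^2e^{-d/8}<\frac12$.

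For (i) we use the usual net argument (cf.\ \cite{BDDW08}). Suppose that a matrix $H$ with $d$ columns and at most $J$ rows has operator norm greater than $8\sqrt d$. Then $\langle Hv,z\rangle>4\sqrt d$ for some $v,z$ in fixed $1/4$-nets of the two spheres. For a random sign matrix this has probability at most $9^{2d}e^{-8d}\le e^{-3d}$. There are at most $m^J\le e^{d/32}$ sets of $\min\{J,m\}$ rows to consider. So some outcome satisfies both (i) and $\langle\sigma,\sigma'\rangle\le d/2$ for all distinct $\sigma,\sigma'$.

For (ii), put $\theta=L(J/d)^{1/\gamma'}/32$ and $x_\sigma=L\sigma/d$. Define
\[
g_\sigma(v):=\chi\big(|v/\theta|_\gamma^\gamma\big)\,\chi\big(3-2\langle\sigma,v\rangle/L\big).
\]
By Lemma \ref{lem:calc}, $g_\sigma\in C\cB_\rho$ with $\rho=\min\{1,\theta/b\}$. Since $|x_\sigma|_\gamma=Ld^{-1/\gamma'}\le\theta$, we have $g_\sigma(x_\sigma)=1$. Also $g_\sigma(x_{\sigma'})=0$ for $\sigma'\ne\sigma$.

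Riesz--Thorin interpolation between (i) and the bound $|\langle\sigma,v\rangle|\le|v|_1$ gives
\[
\big|(\langle\sigma,v\rangle)_{\sigma\in\mathcal J}\big|_{\gamma'}\le8d^{1/\gamma'}|v|_\gamma\qquad\text{whenever }\#\mathcal J\le J .
\]
If $J$ of the functions $g_\sigma$ were non-zero at $v$, this would give $\frac L2J^{1/\gamma'}<16d^{1/\gamma'}\theta$. But these two numbers are equal. Lemma \ref{lem:overlap} now proves (ii).
\end{proof}

\section{Explicit Sparsity Theorems}\label{sec:explicit}

The first result treats every bounded data set when the norm is polyhedral. For $\ell_1^d$ one has $m=2d$.

\begin{theorem}[\textbf{Polyhedral Norms}]\label{thm:poly}
Let $3/2<\gamma\le2$, let $B_V$ be the convex hull of $m\ge2$ points, and let $\Sigma\subset V$ be bounded. Put
\[
\kappa:=\inf_{r\ge1}\big\{r^{\gamma'}+\log N_{\pack}(\Sigma,r)\big\}.
\]
Then $n_\gamma(\Sigma,\ep)\le C\kappa\,\ep^{-2}\log m$ for $0<\ep<1$, and $n_\gamma(\Sigma,\ep)\ge c\,\kappa\,\ep^{-2}$ for $e^{-\kappa/32}\le\ep\le c$.
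\end{theorem}

\begin{remark}\label{rmk:metric}
Fix $\gamma\in(3/2,2]$ and a small $\ep$. The unit ball of $\ell_1^d$ contains $2^d$ points at mutual distances between $1/2$ and $2$. By the theorem, with $r=2$, they need $O(\log d)$ terms. They are bi-Lipschitz equivalent, with distortion $4$, to $2^d$ orthonormal vectors in Euclidean space. Those vectors need order $d$ terms, by Lemmas \ref{lem:sep} and \ref{lem:lower}. Thus no bi-Lipschitz invariant of the metric space $\Sigma$ can replace $N_\gamma$ in Theorem \ref{thm:coding}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
\emph{Upper bound.} Choose $r\ge1$ attaining $\kappa$ within a factor $2$. Let $S$ be a maximal subset of $\Sigma$ with mutual distances greater than $r$, and write $B_V=\operatorname{conv}P$ with $\#P=m$. Each $x\in\Sigma$ has the form $a_x+r\,\E v$, where $a_x\in S$ and $v$ has some law $w_x$ on $P$.

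Put $T_j=2^j\lceil r^{\gamma'}\rceil$, $\cY_j=S\times P^{T_j}$ and $\mu_{j,x}=\delta_{a_x}\otimes w_x^{\otimes T_j}$. With $\pi_j$ uniform we may take $I_j=C2^j\kappa\log m$.

Write $\bar v$ for the mean of $v_1,\dots,v_{T_j}$. Define $\Delta_0f=f(a+r\bar v)$ and, for $j\ge1$,
\[
\Delta_jf:=f(a+r\bar v)-\E_\eta f\Big(a+r\bar v+\frac r{T_j}\sum_{l\le T_j/2}\eta_l(v_{2l-1}-v_{2l})\Big),
\]
where the $\eta_l$ are independent uniform signs. The second term replaces $\bar v$ by the mean of one sample from each pair. So $\sum_j\mu_{j,x}(\Delta_jf)$ telescopes, and it converges to $f(x)$ by the law of large numbers.

For $f\in\cB$ we have $|\Delta_0f|\le1$. For $j\ge1$, \eqref{eq:bias} gives
\[
|\Delta_jf|\le(T_j/2)(2r/T_j)^\gamma\le2\cdot2^{-j(\gamma-1)}.
\]
Since $\gamma>3/2$, Lemma \ref{lem:chain} bounds the expected error by $C\sqrt{\kappa\log m/n}$.

\emph{Lower bound.} For small $c$, the range of $\ep$ is empty unless $\kappa\ge2$. Put $r=(\kappa/2)^{1/\gamma'}$. By the definition of $\kappa$, there is $S\subset\Sigma$ with $\lceil e^{\kappa/2}\rceil$ points at mutual distances greater than $r$.

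For each pair $a\ne b$ in $S$, choose a functional $\phi_{ab}$ of norm one with $\phi_{ab}(a-b)>r$. Put $p=2\log\#S$, so that $2\le p\le2\kappa$. The linear map $G=e^{-1}(\phi_{ab})_{a\ne b}$ into $\ell_p$ has norm at most one. By Lemma \ref{lem:sep} with $\delta=r/e$, the set $S$ is a $c$-code. Now apply Lemma \ref{lem:lower}(ii).
\end{proof}

A norm on $\R^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For such a norm put $\lambda(m)=\|e_1+\dots+e_m\|$ and
\[
D:=\min_{1\le m\le d}\Big(\frac{d\,\lambda(m)}{\lambda(d)\,m^{1/\gamma}}\Big)^{\gamma'} .
\]
For $\ell_p^d$ this is $D=\min\{d,d^{\gamma'/p'}\}$.

\begin{theorem}[\textbf{Symmetric Norms}]\label{thm:sym}
Let $1<\gamma\le2$, let $V$ be $\R^d$ with a symmetric norm, and put $\ell=\log(ed)$. For $1/d\le\ep\le c\,\ell^{-3}$ we have
\[
c\,\ell^{-C}\,\Theta\le n_\gamma(B_V,\ep)\le C\ell^3\,\Theta,
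\qquad\text{where}\quad
\Theta:=\frac D{\ep^2}\,\min\Big\{\frac dD,\ \ep^{-1/(\gamma-1)}\Big\}^{\max\{3-2\gamma,0\}} .
\]
\end{theorem}

\begin{remark}
If $\gamma\ge3/2$ then $\Theta=D\ep^{-2}$. If $\gamma<3/2$ and $\ep\ge(D/d)^{\gamma-1}$ then $\Theta=D\ep^{-1/(\gamma-1)}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Put $L=d/\lambda(d)$, and let $m$ attain the minimum defining $D$. Averaging $(|v_i|)_i$ over permutations gives $|v|_1\le L\|v\|$. In particular $L\lambda(m)\ge m$, so $m\le D\le d$. Also
\begin{equation}\label{eq:D}
(L\lambda(m))^\gamma/m=D^{\gamma-1}.
\end{equation}

\emph{Upper bound.} Put $T_j=2^jD$, $\delta_j=L/T_j$ and $\cY_j=\delta_j\mathbb Z^d$. Let $\mu_{j,x}$ be the law obtained by rounding each coordinate of $x$, independently and without bias, to an adjacent multiple of $\delta_j$. Rounding at level $j$ and then at level $j-1$ has the same law as rounding at level $j-1$. Therefore the operators
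\[
\Delta_0f:=f,\qquad\Delta_jf(y):=f(y)-\mu_{j-1,y}(f)\quad(j\ge1)
\]
give a telescoping sum that converges to $f(x)$.

Suppose that $y\in\cY_j$ has $k(y)$ non-zero coordinates. Rounding it at level $j-1$ adds independent terms $\pm\delta_j$ to at most $k(y)$ coordinates. Add these in groups of at most $m$. Then \eqref{eq:bias} allows us to take
\[
\omega_j(y)=\big(1+k(y)/m\big)\big(\delta_j\lambda(m)\big)^\gamma\quad(j\ge1),\qquad\omega_0=1.
\]
Let $x\in B_V$. Under $\mu_{j,x}$, the variable $k(y)$ is a sum of $d$ independent indicators, with mean at most $T_j$. Its $L^2$ norm is thus at most $\min\{\sqrt2T_j,d\}$. By \eqref{eq:D} and $m\le\min\{T_j,d\}$, we may take
\[
s_j=3\min\{1,d/T_j\}\,2^{-j(\gamma-1)} .
\]

Let $\pi_j(y)=(1+2/d)^{-d}(d+1)^{-|y|_1/\delta_j}$, which is a probability measure on $\cY_j$. Since $\mu_{j,x}(|y|_1)=|x|_1\le L$,
\[
\KL(\mu_{j,x}\|\pi_j)\le\mu_{j,x}(-\log\pi_j)\le2+T_j\log(d+1).
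\]

Now apply Lemma \ref{lem:chain}. The terms with $2^{-j(\gamma-1)}\le c\ep$ sum to at most $\ep/2$. There are at most $C\ell$ other terms. Each is at most
\[
C\sqrt{\ell D/n}\,\min\{1,d/T_j\}\,2^{j(3/2-\gamma)}\le C\ep\sqrt{\ell\,\Theta/n}.
\]
So $n=\lceil C\ell^3\Theta\rceil$ suffices.

\emph{Lower bound.} Taking $c$ small, we may assume that $d$ is large, since otherwise the range of $\ep$ is empty. The $i$th largest coordinate of $v$ in modulus is at most $\|v\|/\lambda(i)$, and $\lambda(i)\ge D^{1/\gamma'}i^{1/\gamma}/L$. Hence
\[
|v|_\gamma\le b\|v\|\qquad\text{with }b:=LD^{-1/\gamma'}\ell^{1/\gamma}.
\]

Let $D\le T\le d$ and $T'=\min\{d,C_2\ell T\}$, where $C_2$ is large. Apply Lemma \ref{lem:flat} with $J=\lceil32^{\gamma'}d/T'\rceil$. It gives an $r$-code $S\subset B_V$, with $r\le1$, such that
\[
\log\#S\ge cT'\ge16\log d\qquad\text{and}\qquad r^\gamma\ge c\,\ell^{-2}(D/T')^{\gamma-1}.
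\]
So Lemma \ref{lem:lower} may be used with $t=c_3\ell^{-3}(D/T)^{\gamma-1}$, for a constant $c_3$. Note that $\ep/t\ge1/d\ge(\#S)^{-1/16}$. Provided that $t\ge5\ep$, part (ii) of that lemma gives
\[
n_\gamma(B_V,\ep)\ge c\,\ell^{-6}D\ep^{-2}(T/D)^{3-2\gamma}.
\]
If $\gamma\ge3/2$, take $T=D$. Otherwise take $T=\min\{d,\,D(c_3/(5\ell^3\ep))^{1/(\gamma-1)}\}$. Both choices satisfy $D\le T\le d$ and $t\ge5\ep$ when $\ep\le c_3\ell^{-3}/5$, and they give the stated bound.
\end{proof}

Euclidean quotients of $V$ are an obvious source of codes, by Lemma \ref{lem:sep}. Our last result shows that they can underestimate the number of terms exponentially, even on the unit ball.

\begin{theorem}[\textbf{Codes Without Euclidean Quotients}]\label{thm:example}
Let $\gamma=2$. For every sufficiently large $d$ there is a $d$-dimensional normed space $V$ with the following properties.
\begin{enumerate}
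\item[(i)] If $A:V\to\ell_2^k$ is linear with $\|A\|\le1$, and $A(B_V)$ contains the Euclidean ball of radius $1/2$, then $k\le C\log d$.
\item[(ii)] For $e^{-c\sqrt d}\le\ep\le c/\log d$,
\[
c\,(\log d)^{-2}\sqrt d\,\ep^{-2}\le n_2(B_V,\ep)\le C\sqrt d\,\ep^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Take $\cC$ from Lemma \ref{lem:flat} with $J=\lceil\sqrt d\rceil$, and put $x_\sigma=\sqrt J\sigma/d$. Let $B_V$ be the convex hull of the set $P$ consisting of the vectors $\pm e_i$ and $\pm x_\sigma$.

Lemma \ref{lem:flat}(ii) applies with $b=1$ and $L=\sqrt J$. So the points $x_\sigma$ form a code of radius $c/\sqrt{\log d}$ and size at least $e^{c\sqrt d}$. Lemma \ref{lem:lower}(ii) gives the lower bound in (ii). Theorem \ref{thm:poly} gives the upper bound, because $\kappa\le4$ for $\Sigma=B_V$ and $\log\#P\le C\sqrt d$.

For (i), let $\phi=A^*g$ with $g$ a standard Gaussian vector, and let $\phi'$ be an independent copy. Put $w=\E\|\phi\|_{V^*}$. For $x\in B_V$, the variable $\phi(x)$ is centred Gaussian with variance at most one. By the Gaussian Poincar\'e inequality, $\|\phi\|_{V^*}$ also has variance at most one.

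By Lemma \ref{lem:flat}(i), $\sum_{\sigma\in\mathcal J}\phi(x_\sigma)^2\le64J|\phi|_\infty^2$ whenever $\#\mathcal J\le J$. Hence the set $H=\{x\in P:\phi(x)>8|\phi|_\infty\}$ has fewer than $J$ elements. It is independent of $\phi'$. Treating the cases $x\in H$ and $x\in P\setminus H$ separately gives
\[
\|\phi+\phi'\|_{V^*}\le\max\{\|\phi\|_{V^*},\|\phi'\|_{V^*}\}+8|\phi|_\infty+\max_{x\in H\cup\{0\}}|\phi'(x)| .
\]
Taking expectations yields $\sqrt2\,w\le w+1+9\sqrt{2\log(2d)}$, so $w\le C\sqrt{\log d}$. On the other hand, the assumption on $A(B_V)$ gives $w\ge\frac12\E|g|_2\ge c\sqrt k$. This proves (i).
\end{proof}

\end{document}
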